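\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=.9in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\II}{\mathbb{I}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\Ac}{\mathbb{A}}
\newcommand{\Rest}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\ys}{y_{\mathrm{s}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}

\title{On the Rest-to-Rest Controllability of a Rolling Ball Robot\\ Actuated by Point Masses on Analytic Rails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A ball rolls without slipping or dissipation on a horizontal plane, driven by $n\ge1$ point masses that move along real analytic rails inside it. Its stable rest states are those with the center of mass strictly below the geometric center. All designs that can be steered between any two states in a connected component of the stable rest states are determined. Steering fails in exactly two cases: the rails and the ball's own center of mass lie in a plane through the geometric center whose normal is a principal direction of inertia, or they lie on a line through the geometric center. Every other design, even with a single mass, can follow any continuous path of stable rest states to any accuracy, up to a change of time, and stop exactly at its end. Arbitrarily small controls and any positive coefficient of friction suffice. Consequently, if enough time is allowed and the endpoints are joined by an unobstructed path of stable rest states, optimal maneuvers exist under hard contact, actuator, and obstacle constraints.
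\end{abstract}

\noindent\textbf{\textit{Keywords:}} controllability, optimal control, nonholonomic mechanics, rolling ball robots

\tableofcontents

\section{Introduction}

\subsection{Motivation and Methodology}

A spherical robot usually carries one motor to drive and at least one more to steer. A recent survey states that pendulum-driven designs need two degrees of freedom to move in more than one direction \cite{Diouf}. Yet the robots Rollbot and Rollbot 2 travel between waypoints with a single motor, which moves a mass around a circle fixed in the shell \cite{WR,WYKR}. The shape and placement of the mechanism evidently matter as much as the number of motors.

A general model for such robots, a ball containing point masses on rails of any shape, was studied by Putkaradze and Rogers. In \cite{PR} they derive the equations that an optimal maneuver must satisfy, with starting and stopping at rest as their main example of boundary conditions. These equations do not say whether any maneuver meets the boundary conditions. The authors also observe that their solutions may call for a negative normal force, and they leave hard constraints on the contact force as an open problem. For which balls and which rails can a prescribed rest-to-rest maneuver be performed at all, and can it be performed without slipping, jumping, or touching an obstacle?

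This paper answers both questions for analytic rails and stable rest states on a horizontal plane. When friction is weak the contact force must stay nearly vertical, so only motions close to rest are used. Near rest, the angular momentum about the vertical is conserved to first order. The linearized system is therefore never controllable, and the first nonlinear term that changes this momentum could have a fixed sign, as in the known obstructions for single-input systems \cite{BM}. The main step is to show that, apart from two symmetric designs, small vibrations of one mass generate spin of either sign. Depending on the design, the effect used is of order two, three, four, or five in the amplitude. Order five occurs for a homogeneous ball with a rail on a small circle, which is the geometry of Rollbot.

\subsection{Background}

The equations of motion are derived in \cite{PRdyn}, the contact force is computed in \cite{PRnormal}, and optimal maneuvers for particular designs are computed numerically in \cite{PRnum}. The closest controllability result is that of Shen, Schneider, and Bloch \cite{SSB}, who study local configuration controllability of a ball with internal rotors and sliders. Reference \cite{BKM} proves controllability with three rotors, \cite{GB} treats local controllability with a pendulum and yoke, and \cite{Ohsawa} treats a kinematic model with two driving wheels. For one actuator, \cite{WR} gives a quasi-steady analysis of a damped model together with experiments, and \cite{WYKR} uses learned controllers. Neither contains an exact reachability theorem. For the Chaplygin sleigh, steering and momentum generation by a moving mass are studied in \cite{OZ,BBM}. No classification of the controllable balls and rails appears to have been given before.

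Several tools used below come from elsewhere. Reaching linearly uncontrollable directions by a power series expansion follows Coron and Cr\'epeau \cite{CC}, and using the free oscillation to rotate such directions follows Cerpa \cite{Cerpa}. Cancelling a vibration by repeating a command after an odd number of half periods is the principle of input shaping \cite{SS}. Iterated corrections are surveyed in \cite{Marbach}. Linearizing along a loop from rest to rest is Coron's return method \cite{Coron}.

\subsection{Contributions and Outline}

The main contribution is Theorem~\ref{thm_main}, a necessary and sufficient condition for steering between stable rest states that holds for any number of masses on analytic rails. Corollary~\ref{cor_opt} deduces the existence of optimal maneuvers under hard constraints. Section~\ref{sec_eqs} recalls the model and Section~\ref{sec_results} states the results. Section~\ref{sec_spin} shows how spin is generated, and Section~\ref{sec_steer} converts this into exact steering. Section~\ref{sec_summary} lists open questions. Appendices~\ref{app_geom} and \ref{app_straight} contain calculations for degenerate rails.

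\section{Uncontrolled Equations of Motion}\label{sec_eqs}

\subsection{Equations of Motion for the Rolling Ball}

\paragraph{Physical assumptions and notation.}
Units are chosen so that the ball's radius and the total mass equal $1$. Body frame positions are measured from the geometric center (GC). The rigid part has mass $m_0>0$, center of mass $\zeta_0$, and positive definite inertia tensor $\II$ about $\zeta_0$. For $1\le i\le n$, a mass $m_i>0$ is located at $\zeta_i(\theta_i)$. Each rail $\zeta_i$ is a nonconstant real analytic map of an open interval into $\mathbb R^3$; a closed rail is a periodic map. All masses are inside the ball, so $|\zeta_i|<1$ for $0\le i\le n$. These data constitute a \emph{design}. The only external forces are gravity and the reaction of the ideal rolling constraint.

Let $\Lambda\in SO(3)$ be the orientation, $\Om$ the body angular velocity, $\omega=\Lambda\Om$, and $z$ the horizontal position of the GC. Put $\Ga=\Lambda^{-1}e_3$ and $s_i=\Ga+\zeta_i$. The equations of \cite{PRdyn,PR} are
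\begin{equation}\label{eq_motion}
\begin{gathered}
\II\dot\Om+\Om\times\II\Om+\sum_{i=0}^n m_is_i\times\left\{g\Ga+\dot\Om\times s_i+\Om\times(\Om\times\zeta_i+2\dot\zeta_i)+\ddot\zeta_i\right\}=0,\\
\dot\Lambda=\Lambda\widehat\Om,\qquad \dot z=\omega\times e_3,\qquad \dot\theta=v,\qquad \dot v=u .
\end{gathered}
\end{equation}
The state is $X=(\theta,v,\Lambda,\Om,z)$, and the control $u$ is bounded and measurable.

\paragraph{Momentum form.}
Let $c(\theta)=\sum_{i=0}^nm_i\zeta_i$ be the total center of mass, $H=c\cdot\Ga$ its height above the GC, and $\JJ(\theta)$ the total inertia tensor about $c$. The angular momentum about the contact point is
\begin{equation}\label{eq_Pi}
\Pi=\Ac\Om+\sum_{i=1}^nb_iv_i,\qquad \Ac=\JJ-\widehat{(\Ga+c)}^{\,2},\qquad b_i=s_i\times\frac{\partial c}{\partial\theta_i}.
\end{equation}
With $Y=\Om\times c+\dot c$ and $V=\Om\times\Ga$, equations \eqref{eq_motion} give
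\begin{equation}\label{eq_mom}
\dot\Pi=\Pi\times\Om+g\,\Ga\times c+Y\times V,\qquad \dot\Ga=\Ga\times\Om .
\end{equation}
Hence the \emph{spin} $p=\Pi\cdot\Ga$ satisfies
\begin{equation}\label{eq_p}
\dot p=\Ga\cdot(Y\times V)=(\Om\cdot\Ga)(Y\cdot\Ga)-Y\cdot\Om .
\end{equation}

\paragraph{Symmetries.}
The equations are invariant under the group $SE(2)$ of rigid motions of the plane. The \emph{reduced state} is $(\theta,v,\Ga,\Pi)$. The equations are also reversible: a solution run backward, with velocities negated, is a solution with control $u(T-t)$.

\subsection{Equations of Motion Near Rest}

\paragraph{Stable rest states.}
Fix a connected component $\Theta$ of the set $\{\theta:c(\theta)\ne0\}$. Let $\Rest$ be the set of states with
\[
\theta\in\Theta,\qquad v=0,\qquad\Om=0,\qquad\Ga=-c/|c| .
\]
This is a connected manifold of dimension $n+3$. Its points are specified by the mass positions, the position of the ball, and the ball's heading about the vertical.

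\paragraph{Coordinates and linearization.}
Put $h=|c|$, $d=1-h>0$, and $G=gh$. Choose locally an analytic right-handed orthonormal frame $F_1(\theta),F_2(\theta),F_3(\theta)$ with $c=-hF_3$. From now on, components of body vectors and tensors refer to this frame. Write
\[
\Ga=(x,w,\gamma),\qquad\Pi=(Q,P,R),\qquad y=(x,w,Q,P,R).
\]
The reduced equations take the form $\dot y=f(y,\theta,v)$, where $f$ is analytic and $f(0,\theta,0)=0$. When the masses are locked, the energy
\begin{equation}\label{eq_energy}
\mathcal E(y,\theta)=\tfrac12\Pi\cdot\Ac^{-1}\Pi+G(1-\gamma)
\end{equation}
is conserved. It is comparable to $|y|^2$ near $y=0$.

Let $B(\theta)$ be the value of $\Ac^{-1}$ at $\Ga=F_3$, and let $\BB$ be its upper left $2\times2$ block. The matrix $\LL=\partial_yf(0,\theta,0)$ is given by
\[
\dot x=-(B\Pi)_2,\qquad\dot w=(B\Pi)_1,\qquad\dot Q=-Gw,\qquad\dot P=Gx,\qquad\dot R=0 .
\]
On the invariant subspace $\{R=0\}$ it describes two \emph{rocking modes}. Their frequencies $\varpi_1,\varpi_2>0$ are the square roots of the eigenvalues of $G\BB$. The kernel of $\LL$ is spanned by a vector $\ys$ with $R=1$, which represents rotation about the vertical. In particular $e^{t\LL}$ is bounded. Since $p=R+O(|y|^2)$ and \eqref{eq_p} has no linear terms, the $R$-component of $\partial_vf(0,\theta,0)$ vanishes.

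\section{Controllability and Optimal Control}\label{sec_results}

\paragraph{Exceptional designs.}
A design is a \emph{disk design} if some plane through the GC contains $\zeta_0$ and all the rails, and the normal of this plane is an eigenvector of $\II$. These are the designs for which \cite{PR} reduces the ball to a rolling disk. A design is \emph{axial} if some line through the GC contains $\zeta_0$ and all the rails. Designs of either kind are called \emph{exceptional}.

\begin{theorem}\label{thm_main}
Under the assumptions of Section~\ref{sec_eqs}, the following are equivalent.
\begin{enumerate}
\item[(a)] The design is not exceptional.
\item[(b)] Any state in $\Rest$ can be steered to any other state in $\Rest$ in finite time.
\item[(c)] For every continuous path $\mathcal X:[0,1]\to\Rest$ and every $\delta>0$, there are $T>0$, an increasing homeomorphism $\tau:[0,T]\to[0,1]$, and a solution of \eqref{eq_motion} such that
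\[
X(0)=\mathcal X(0),\quad X(T)=\mathcal X(1),\quad |u(t)|<\delta,\quad \operatorname{dist}\bigl(X(t),\mathcal X(\tau(t))\bigr)<\delta\quad(0\le t\le T).
\]
\end{enumerate}
\end{theorem}

The path in (c) need not respect the rolling constraint. For example, it may slide the ball sideways at fixed orientation. One mass on a rail that lies in no plane through the GC satisfies (a) for every ball. This covers the undamped point mass models of both Rollbots. One straight rail that misses the GC also suffices if the plane through it and the GC is not normal to a principal direction.

\paragraph{Hard constraints.}
By Newton's law, the contact force is $ge_3+\ddot z+\frac{d^2}{dt^2}(\Lambda c)$; see also \cite{PRnormal}. Let $N$ and $f_{\rm s}$ be its vertical and horizontal parts. Given a compact set $\Theta_0\subset\Theta$ and a closed obstacle-free region $\mathcal D\subset\mathbb R^2$, impose
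\begin{equation}\label{eq_hard}
\theta\in\Theta_0,\quad z\in\mathcal D,\quad|v|\le v_{\max},\quad|u|\le u_{\max},\quad N\ge N_{\min},\quad|f_{\rm s}|\le\mu_{\rm s}N .
\end{equation}
Here $v_{\max},u_{\max},\mu_{\rm s}>0$ and $0<N_{\min}<g$ are arbitrary.

\begin{corollary}\label{cor_opt}
Let the design be nonexceptional. Let $X_a,X_b$ be joined by a path in $\Rest$ along which $\theta$ and $z$ are interior points of $\Theta_0$ and $\mathcal D$. Let $L(t,X,u)\ge0$ be continuous, and convex in $u$. For every sufficiently large $T$ there are maneuvers from $X_a$ to $X_b$ of duration $T$ that satisfy \eqref{eq_hard}, and one of them minimizes $\int_0^TL\,dt$. If $L$ is bounded below by a positive constant, the minimum with $T$ free is also attained.
\end{corollary}

The integrand cost functions of \cite{PR} are of this kind. They have a positive lower bound when the time penalty is positive.

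\section{Generation of Spin}\label{sec_spin}

\subsection{A Criterion for Spin of Both Signs}

\paragraph{Loops and spin points.}
A \emph{loop} at $\theta_*\in\Theta$ is a motion of the masses that begins and ends with $\theta=\theta_*$, $v=0$. Its \emph{size} is the supremum of $|\theta-\theta_*|+|v|+|u|$. Let $\Phi$ denote the map that it induces from the initial to the final value of $y$. A family of loops depending on $\eps\to0^+$ has \emph{moderate duration} if its duration is $O(\eps^{-a})$ for every $a>0$.

Call $\theta_*$ a \emph{spin point} if there is an integer $\ell\ge1$ such that, for each sign, some family of loops of size $O(\eps)$ and moderate duration satisfies
\begin{equation}\label{eq_spinpoint}
\Phi(0)=\pm\eps^\ell\ys+O(\eps^{\ell+1/2}).
\end{equation}

\begin{lemma}\label{lem_gronwall}
Consider loops of size $O(\eps^\alpha)$, $0<\alpha\le1$, and moderate duration $T$. Along a solution with $y=O(\eps)$ at some time, both $y$ and the displacement of the ball tend uniformly to zero. The distance between the values of $y$ on two such solutions changes at most by a bounded factor, in either direction of time. Moreover,
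\begin{equation}\label{eq_concat}
\Phi(y)=\Phi(0)+e^{T\LL}y+O(\eps^{\alpha/2}|y|)\qquad\text{for }y=O(\eps).
\end{equation}
\end{lemma}

\begin{proof}
The equation has the form $\dot y=\LL y+O(\eps^\alpha+|y|^2)$, and $e^{t\LL}$ is bounded. Variation of constants and a continuity argument give $y=O(\eps^{3\alpha/4})$. The difference $\Delta$ of two solutions then satisfies $\dot\Delta=\LL\Delta+O(\eps^{3\alpha/4}|\Delta|)$, and Gronwall's inequality applies. The displacement is $O(T\eps^{3\alpha/4})$.
\end{proof}

\paragraph{The forced response.}
Let one mass move according to $\theta=\theta_*+\eps\vartheta(t)$, and expand $y=\sum_{j\ge1}\eps^jy_j$. A \emph{spin coordinate} is an analytic function $\mathfrak p$ of $(y,\theta-\theta_*,v)$ that equals $R$ up to terms of degree at least two. Unless stated otherwise, $\mathfrak p=p$.

Define $y_j$ recursively. Its rocking part is found by inverting $d/dt-\LL$ on $\{R=0\}$ in Fourier variables. Its component along $\ys$ is chosen so that the coefficient of $\eps^j$ in $\mathfrak p$ vanishes. This solves the equations at order $j$ provided that the coefficient of $\eps^j$ in $\dot{\mathfrak p}$, computed from the equations of motion, is zero. That coefficient involves only $\vartheta$ and $y_1,\dots,y_{j-1}$.

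Suppose that this coefficient is zero for all $j<\ell$ and all $\vartheta$, and denote the coefficient of $\eps^\ell$ by $\TT$. Then $\TT$ is an $\ell$-linear Fourier multiplier with a rational symbol. Its poles can occur only where a sum of input frequencies equals $\pm\varpi_1$ or $\pm\varpi_2$. A real trigonometric polynomial $\vartheta$ is \emph{nonresonant} if no sum of at most $\ell$ of its frequencies, with signs and repetitions allowed, takes these values. For such an input, let $\langle\TT\rangle$ be the time average.

\begin{lemma}\label{lem_mean}
If $\langle\TT\rangle$ takes both signs on nonresonant trigonometric polynomials, then $\theta_*$ is a spin point.
\end{lemma}

\begin{proof}
Let $\vartheta_0$ have $\langle\TT\rangle\ne0$. Take a nonzero Schwartz function $\chi\ge0$ with compactly supported Fourier transform, and put $\vartheta(t)=\chi(\delta t)\vartheta_0(t)$. For small $\delta$ the spectrum of $\vartheta$ avoids all resonances. So $y_1,\dots,y_{\ell-1}$, $\TT$, and the rocking part of $y_\ell$ are Schwartz functions. By continuity of the symbol, $\delta\int\TT\,dt\to\langle\TT\rangle\int\chi^\ell$ as $\delta\to0$. Fix $\delta$ so that $\int\TT\,dt$ has the sign of $\langle\TT\rangle$.

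Choose the remaining component of $y_\ell$ so that the coefficient of $\eps^\ell$ in $\mathfrak p$ is $\int_{-\infty}^t\TT$. Then $\sum_{j\le\ell}\eps^jy_j$ solves the equations with a uniform error $O(\eps^{\ell+1})$. It tends rapidly to $0$ as $t\to-\infty$ and to $\eps^\ell(\int\TT\,dt)\,\ys$ as $t\to+\infty$. All tails are $O(\eps^{\ell+1})$ outside an interval of moderate length $T$. Cut off the input there. By Gronwall's inequality, the true solution from $y=0$ differs from the approximate one by $O(T\eps^{\ell+1})$. Rescaling $\eps$ gives \eqref{eq_spinpoint}.
\end{proof}

\paragraph{Two tests.}
The hypothesis of Lemma~\ref{lem_mean} holds in each of the following situations.
\begin{enumerate}
\item[(T1)] The average $\langle\TT\rangle$ has a simple pole as a function of one input frequency.
\item[(T2)] The order $\ell$ is odd, and the symmetrized symbol of $\TT$ is not identically zero on the hyperplane where the $\ell$ frequencies sum to zero.
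\end{enumerate}
For (T2), take $\ell$ frequencies at which the symbol is nonzero and whose only rational relation is that they sum to zero. Since $\ell$ is odd, only this relation contributes to the average. Shifting one phase produces either sign.

In symbols, $\mathsf s_j$ stands for $d/dt$ acting on the $j^{\rm th}$ factor. The sign $\simeq$ means equality up to a total time derivative.

\subsection{One Moving Mass}\label{ssec_one}

\begin{proposition}\label{prop_one}
If $n=1$ and the design is not exceptional, spin points are dense in $\Theta$.
\end{proposition}

The proof occupies this subsection. Suppose that some interval contains no spin point. Shrink it so that each of the finitely many analytic functions tested below is either identically zero or nowhere zero. By analyticity, a rail lies in a plane or line as soon as one arc does, so the design restricted to this interval is still nonexceptional.

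Write $m=m_1$, $\kappa=m_0/m$, and $\xi=\zeta_1-c=\kappa(c-\zeta_0)$. Let $b$ be the vector multiplying $v$ in \eqref{eq_Pi}. Primes denote derivatives in $\theta$. Then
\begin{equation}\label{eq_J}
\JJ=\II-\kappa^{-1}\widehat\xi^{\,2},\qquad \JJ'=2(\xi\cdot c')\,\mathrm{Id}-c'\xi^{\mathsf T}-\xi c'^{\mathsf T}.
\end{equation}
In leading-order calculations all coefficients are frozen at $\theta_*$, and the unit of time is chosen so that $G=1$ there.

\paragraph{The frame along the rail.}
In Cases 1--4 the direction $F_3$ is assumed to vary. Use the arclength of the spherical curve $F_3$ as the parameter $\theta$, and choose the frame so that
\begin{equation}\label{eq_frame}
F_3'=-F_1,\qquad F_1'=F_3+kF_2,\qquad F_2'=-kF_1,\qquad c'=(h,0,-h').
\end{equation}
At $\Ga=F_3$,
\begin{equation}\label{eq_Ab}
\Ac=\JJ+d^2\operatorname{diag}(1,1,0),\qquad b=\bigl(-\xi_2h',\ (d+\xi_3)h+\xi_1h',\ -\xi_2h\bigr).
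\end{equation}
Put $\beta=Bb$, with $b$ as in \eqref{eq_Ab}, and $\eta=dB_{11}>0$. The frame has angular velocity $W=(\Om_1,\Om_2-v,\Om_3+kv)$, and $Y=(-hW_2,h\Om_1,-h'v)$. Thus \eqref{eq_mom} and \eqref{eq_p} become
\begin{equation}\label{eq_exact}
\begin{aligned}
\dot x&=wW_3-\gamma W_2,\qquad &\dot Q&=-Gw+W_3P-W_2R+h\Om_1V_3+h'vV_2,\\
\dot w&=\gamma\Om_1-xW_3,&\dot P&=Gx+\Om_1R-W_3Q+hW_2V_3-h'vV_1,
\end{aligned}
\end{equation}
\begin{equation}\label{eq_pexact}
\dot p=-hv\Om_1+h(\Om\cdot\Ga)(w\Om_1-xW_2)+h'v\,(\Om_3-\gamma\,\Om\cdot\Ga).
\end{equation}
Expanding \eqref{eq_Pi} about $\Ga=F_3$ gives
\begin{equation}\label{eq_Om}
\Om=B\Pi-\beta v+xB\,(d\,\Om_3,\,-h'v,\,d\,\Om_1)^{\mathsf T}+O\bigl((|w|+x^2)(|\Om|+|v|)\bigr).
\end{equation}

\paragraph{Case 1: $\beta_1\ne0$ or $B_{12}(1+\beta_2)\ne0$.}
At first order, $\Om_1=-\ddot Q$ and
\begin{equation}\label{eq_linear}
\Bigl(\frac{d^2}{dt^2}+\BB\Bigr)\begin{bmatrix}Q\\P\end{bmatrix}=\mathsf q\,v,\qquad\mathsf q=\begin{bmatrix}\beta_1\\1+\beta_2\end{bmatrix}.
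\end{equation}
Take $\ell=2$, so that $\TT=-hv\Om_1$. For $v=\cos\nu t$,
\[
\langle\TT\rangle=-\tfrac12h\nu^2\bigl[(\BB-\nu^2)^{-1}\mathsf q\bigr]_1 .
\]
The last factor vanishes identically only if $\mathsf q_1=(\BB\mathsf q)_1=0$, which is excluded in this case. Since $\BB$ is symmetric and positive definite, this factor has a simple pole at some $\nu>0$, and (T1) applies. Therefore, from now on,
\[
\beta_1=0,\qquad B_{12}(1+\beta_2)=0 .
\]

\paragraph{Case 2: $B_{12}=0$ and $\beta_2\ne-1$.}
Put $\sigma=1/(1+\beta_2)$. The first-order response has $w=Q=\Om_1=0$ and can be parameterized by $P$:
\[
x=\dot P,\qquad v=\sigma(\ddot P+B_{22}P),\qquad\Om_3=o_0P+o_2\ddot P,\qquad W_3=a_0P+a_2\ddot P,
\]
where
\[
o_2=-\sigma\beta_3,\quad o_0=B_{23}+B_{22}o_2,\qquad a_2=\sigma(k-\beta_3),\quad a_0=B_{23}+B_{22}a_2 .
\]
The variables $w,Q,\Om_1$ are of order at least two, and $R$ is of order at least three. By \eqref{eq_exact} and \eqref{eq_Om}, the leading terms satisfy
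\begin{equation}\label{eq_trans}
\Om_1=B_{11}Q+\eta x\Om_3,\qquad\dot w=\Om_1-xW_3,\qquad\dot Q=-w+W_3P,
\end{equation}
and so
\begin{equation}\label{eq_Q}
\ddot Q+B_{11}Q=x(W_3-\eta\Om_3)+\frac{d}{dt}(W_3P).
\end{equation}
By \eqref{eq_pexact} one can take $\ell=3$, with
\begin{equation}\label{eq_cubic}
\TT/h=x\dot x\,\Om_3-v\Om_1=\dot P\,\Om_3(\ddot P-\eta v)-B_{11}vQ .
\end{equation}
By (T2), its symmetrized symbol must vanish on $\mathsf s_1+\mathsf s_2+\mathsf s_3=0$. On this plane the symbol of $P^2\dot P$ is zero. The symbols of $P\dot P\ddot P$ and $\dot P\ddot P^2$ are nonzero multiples of $\mathsf s_1\mathsf s_2\mathsf s_3$ and $\mathsf s_1\mathsf s_2\mathsf s_3\sum\mathsf s_j^2$, so they are linearly independent.

\emph{Suppose that $B_{11}\ne B_{22}$.} Substituting $Q=a_2P\dot P+\tilde Q$ in \eqref{eq_Q} gives
\[
\ddot{\tilde Q}+B_{11}\tilde Q=\mu_0P\dot P+\mu_2\dot P\ddot P,\qquad\mu_0=3a_0-\eta o_0-B_{11}a_2,\qquad\mu_2=-a_2-\eta o_2 .
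\]
The symbol of $v\tilde Q$ is a nonzero multiple of
\[
\mathsf s_3(\mu_0+\mu_2\mathsf s_1\mathsf s_2)\,\frac{\mathsf s_3^2+B_{22}}{\mathsf s_3^2+B_{11}} .
\]
All other terms in \eqref{eq_cubic} have polynomial symbols, and symmetrization adds poles only on other lines. Hence $\mu_0=\mu_2=0$, and then
\[
\TT/h\simeq o_2(1-\eta\sigma)\,\dot P\ddot P^2+\bigl[o_0(1-\eta\sigma)+\eta\sigma o_2(B_{11}-B_{22})\bigr]P\dot P\ddot P .
\]
Both coefficients must vanish, which forces $o_2=0$. Then $\mu_2=0$ gives $a_2=0$, so $\beta_3=k=0$. The remaining conditions are
\[
(3-\eta)B_{23}=(1-\eta\sigma)B_{23}=0 .
\]
Thus $\beta_2=2$ or $B_{23}=0$. By Lemma~\ref{lem_geom}(i) or (ii), respectively, the design is a disk design, which is a contradiction.

\emph{Suppose that $B_{11}=B_{22}$.} Integration by parts and \eqref{eq_Q} give
\[
vQ\simeq\sigma P(\ddot Q+B_{11}Q)\simeq-\eta\sigma P\dot P\,\Om_3,\qquad\text{so}\qquad\TT/h\simeq(1-\eta\sigma)\,\dot P\ddot P\,(o_0P+o_2\ddot P).
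\]
Hence $o_0=o_2=0$ or $\eta\sigma=1$. The first alternative means that $\beta_3=B_{23}=0$, and the second implies the same by Lemma~\ref{lem_geom}(iii). By Lemma~\ref{lem_geom}(ii), only the following case remains.

\paragraph{Case 3: the homogeneous ball.}
Here $\zeta_0=0$, $\II=I\,\mathrm{Id}$, and $k\ne0$, and the expansions of Case 2 hold with $o_0=o_2=0$. No net spin is generated at orders two and three, so a better spin coordinate is needed. With $q=\Lambda\zeta_1$, the spatial form of \eqref{eq_motion} is
\[
I\dot\omega+m_0\,e_3\times\ddot z+m(e_3+q)\times(\ddot z+\ddot q+ge_3)=0 .
\]
Take scalar products with $e_3+q$ and with $e_3$, and use $\ddot z=\dot\omega\times e_3$. With $\perp$ denoting the horizontal part, this gives
\[
I(1+q_3)\dot\omega_3+(I+m_0)\,q\cdot\dot\omega_\perp=0,\qquad I\dot\omega_3-m\,q\cdot\dot\omega_\perp+m(q\times\ddot q)_3=0 .
\]
Put $D=I+1+H>0$, $\kappa_0=(I+m_0)/m$, and $\Sigma=m^2(q\times\dot q)_3=h^2(x\Om_1+wW_2)$. Eliminating $q\cdot\dot\omega_\perp$ gives $ID\dot\omega_3=-\kappa_0\dot\Sigma$. Therefore
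\[
\mathfrak p=I\omega_3+\frac{\kappa_0\Sigma}{D}\qquad\text{is a spin coordinate, and}\qquad\dot{\mathfrak p}=-\frac{\kappa_0\,\Sigma\,\dot H}{D^2}.
\]
By \eqref{eq_trans}, $\Sigma$ is of order three, and at leading order
\begin{equation}\label{eq_hom}
\Sigma=h^2(x\dot w-w\dot x+kx^2v),\qquad\ddot w+B_{11}w=k\Bigl(B_{11}vP-\frac d{dt}(xv)\Bigr).
\end{equation}
For $P=\cos\nu t$, one has $v=\bar v\cos\nu t$ with $\bar v=\sigma(B_{11}-\nu^2)$. The forcing in \eqref{eq_hom} contains $k\bar v(B_{11}/2+\nu^2)\cos2\nu t$, which is nonzero at the resonance $4\nu^2=B_{11}$.

If $h'\ne0$, then $\dot H=-h'v$ at leading order, and $\ell=4$. Up to a nonzero factor, a total derivative, and a term without poles, $\TT$ equals $w\,[\frac d{dt}(xv)+v\dot x]$. The bracket contains $-\frac32\bar v\nu^2\cos2\nu t$. Hence $\langle\TT\rangle$ has a simple pole at $4\nu^2=B_{11}$, and (T1) applies.

If $h'=0$, then $\dot H=hx\dot x$ at leading order, and $\ell=5$. In the same sense, $\TT$ equals $w\,(x^2\ddot x+3x\dot x^2)$. The residue of its symmetrized symbol on $\mathsf s_1+\mathsf s_2=i\sqrt{B_{11}}$ is a nonzero multiple of the product of two factors. The first is the symbol of the forcing, which is nonzero at $\mathsf s_1=\mathsf s_2$. The second is the symbol of $x^2\ddot x+3x\dot x^2$, which is nonzero at $\mathsf s_3=\mathsf s_4=\mathsf s_5$. Hence (T2) applies.

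\paragraph{Case 4: $\beta_2=-1$.}
By \eqref{eq_linear}, $y$ vanishes at first order, while $\Om=(0,1,-\beta_3)v$. Lemma~\ref{lem_silent} shows that $h'\ne0$. At second order, \eqref{eq_exact} gives $\Om_1=-\ddot Q$ and
\[
\Bigl(\frac{d^2}{dt^2}+\BB\Bigr)\begin{bmatrix}Q\\P\end{bmatrix}=-h'\frac d{dt}\begin{bmatrix}0\\v^2\end{bmatrix}.
\]
If $B_{12}\ne0$, take $\ell=3$ and $\TT=-hv\Om_1$. The symmetrized symbol is a nonzero multiple of $\sum_j\mathsf s_j^3/\det(\mathsf s_j^2+\BB)$. This has poles, so (T2) applies.

If $B_{12}=0$, then $w,Q,\Om_1$ are of order at least three, and their third-order terms again satisfy \eqref{eq_trans} and \eqref{eq_Q}. Now $\ell=4$, $\TT=-hv\Om_1$, and
\[
\ddot x+\varpi^2x=\varpi^2h'v^2,\qquad P=-\dot x/\varpi^2,\qquad\varpi=\sqrt{B_{22}} .
\]
Take $v=\cos\nu_1t+\cos\nu_2t$, with $\nu_1$ generic and $\nu_1+\nu_2$ near $\varpi$. Then $x$ contains a term $A\cos(\nu_1+\nu_2)t$ whose amplitude $A$ has a simple pole. By \eqref{eq_trans} and \eqref{eq_Q}, $\langle v\Om_1\rangle=\frac14AS+O(1)$, where
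\[
S=\sum_{j=1}^2\frac{(k-\beta_3)B_{11}(1+\nu_j/\varpi)+\eta\beta_3\nu_j^2}{B_{11}-\nu_j^2}\qquad\text{evaluated at }\nu_2=\varpi-\nu_1 .
\]
By (T1), $S$ must vanish identically in $\nu_1$. Its limit as $\nu_1\to\infty$ is $-2\eta\beta_3$, so $\beta_3=0$. Then $S=-kB_{11}\nu_1^{-2}+O(\nu_1^{-3})$, so $k=0$. Since $h'\ne0$, Lemma~\ref{lem_geom}(i) shows that the design is a disk design, which is a contradiction.

\paragraph{Case 5: $F_3$ is constant.}
The rail is now a segment parallel to $F_3$. Use $h$ as its parameter, so that $c'=-F_3$, and choose a constant frame with $\xi_2=0$. The constant $\xi_1$ is nonzero because the design is not axial, and $b=\xi_1F_2$ at $\Ga=F_3$. By \eqref{eq_J}, the entries $\JJ_{12},\JJ_{23},\JJ_{33}$ are constant and $\JJ_{13}'=\xi_1$. Put
\[
\jmath=\JJ_{23}/\JJ_{33},\qquad K=\BB^{-1},\qquad\text{so that}\quad K_{12}=\JJ_{12}-\jmath\,\JJ_{13}.
\]
At first order, $\Om_1=\dot w$, $\Om_2=-\dot x$, $\Om_3=\jmath\dot x-\JJ_{13}\dot w/\JJ_{33}$, and
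\begin{equation}\label{eq_straight}
K_{11}\ddot w-K_{12}\ddot x=-w,\qquad K_{12}\ddot w-K_{22}\ddot x+\xi_1\dot v=x .
\end{equation}
Since $Y=(-h\Om_2,h\Om_1,-v)$, equation \eqref{eq_p} gives $\ell=3$ and
\[
\TT=h\Om_3(x\dot x+w\dot w)-v(x\dot w-w\dot x).
\]
To lowest order in the frequencies, $\xi_1\dot v=x$, $w=K_{12}\ddot x$, and $\Om_3=\jmath\dot x$. Then $x\dot w-w\dot x=K_{12}\frac d{dt}(x\ddot x-\dot x^2)$. After integration by parts, the part of $\TT$ of degree two in the frequencies of $x$ is
\[
(h\jmath-3K_{12}/\xi_1)\,x\dot x^2 .
\]
By (T2), the coefficient must vanish for all $h$ in the interval. Its derivative is $4\jmath$. So $\JJ_{23}=\JJ_{12}=0$, and the design is a disk design with normal $F_2$. This last contradiction proves Proposition~\ref{prop_one}.\qed

\subsection{Several Moving Masses}

Locking all masses except the $i^{\rm th}$ produces a design with one rail that satisfies the assumptions of Section~\ref{sec_eqs}.

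\begin{proposition}\label{prop_many}
If the design is not exceptional, every open box in $\Theta$ contains a point at which one of the locked designs is not exceptional. Consequently, spin points are dense in $\Theta$.
\end{proposition}

\begin{proof}
Let $\mathbb K(\theta)=\II-\sum_{j=0}^nm_j\widehat\zeta_j^{\,2}$ be the total inertia about the GC. The $i^{\rm th}$ locked design is a disk design exactly when rail $i$ and $c$ lie in a plane through the GC whose normal is an eigenvector of $\mathbb K$. Suppose that all locked designs are exceptional throughout a box. Then no rail spans $\mathbb R^3$.

Suppose that some rail spans a plane, with normal $\mathsf n$. Then $\mathsf n\cdot c=0$ on the box, so each $\mathsf n\cdot\zeta_j$ is constant. Differentiating the condition $\mathbb K\mathsf n\parallel\mathsf n$ in $\theta_j$ gives $(\mathsf n\cdot\zeta_j)\zeta_j'=0$. So all rails lie in the plane. Hence so does $\zeta_0$, and $\II\mathsf n\parallel\mathsf n$. This is a disk design.

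Otherwise $\zeta_j=t_j\mathsf e_j$ for $1\le j\le n$, with constant unit vectors $\mathsf e_j$. If $\mathsf n=\mathsf e_1\times c$ vanishes throughout the box, the design is axial. If not, $\mathsf n$ is an eigenvector of $\mathbb K$ on a smaller box, so $c\cdot\mathbb K\mathsf n=0$ there. This expression is a cubic polynomial in $t_j$, with leading coefficient $-m_j^2\,\mathsf e_j\cdot\mathsf n$. Hence $\mathsf e_j\cdot\mathsf n=0$ for every $j$, and the design is again a disk design.

The second statement follows from Proposition~\ref{prop_one}.
\end{proof}

\section{Exact Steering}\label{sec_steer}

In the first two subsections the design is nonexceptional. Write \eqref{eq_motion} as $\dot X=f_0(X)+\sum_iu_if_i(X)$. Let $\mathcal L(X)$ be the space of values at $X$ of the Lie algebra generated by $f_0,\dots,f_n$. Two published results about analytic systems are used.
\begin{itemize}
\item Nagano \cite{Nagano}: the state space is partitioned into connected immersed analytic submanifolds, the \emph{orbits}, with tangent spaces $\mathcal L(X)$. In particular, each state lies on an embedded \emph{local orbit}, which contains every trajectory through that state as long as the trajectory stays nearby.
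\item Sontag \cite{Sontag}: if the ideal generated by $f_1,\dots,f_n$ in this Lie algebra has full rank, then generic smooth controls produce trajectories along which the linearized system is controllable.
\end{itemize}
The second result applies on the local orbit of a rest state, because $f_0$ vanishes at that state. Orbits are not assumed to be open.

\subsection{The Orbit of the Rest States}

\begin{proposition}\label{prop_orbit}
All of $\Rest$ lies in one orbit, and the generators of $SE(2)$ are tangent to it. The local orbit of a rest state contains all nearby rest states.
\end{proposition}

\begin{proof}
At a rest state let $\tilde\LL=Df_0$, and let $\mathcal P(\mathsf s)=\det(\mathsf s^2+G\BB)$. The vector $\tilde\LL^jf_i$ is the value of $(-\operatorname{ad}f_0)^jf_i$. Hence
\[
Z_i=\mathcal P(0)^{-1}\,\mathcal P(\tilde\LL)\,\tilde\LL f_i
\]
extends to a combination of brackets with coefficients analytic in $\theta$. This vector field is tangent to every orbit.

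On $\Rest$, the vector $\tilde\LL^2f_i$ has zero $\theta$-, $v$-, and $R$-components, so its reduced part is annihilated by $\mathcal P(\LL)$. The reduced part of $Z_i$ therefore lies in the kernel of the reduced linearization and has $R=0$. It follows that this part equals $\partial/\partial\theta_i$ in the coordinates $(\theta,v,y)$. Thus $Z_i$ is tangent to $\Rest$, and the flows of the $Z_i$ connect rest states over all points of $\Theta$. Since $Z_i$ lies in the range of $\tilde\LL$, it obeys the rolling constraint. In particular, its flow moves $z$ whenever it moves $F_3$.

Let $\mathfrak h\subset\mathfrak{se}(2)$ consist of the generators tangent to the orbit of a given rest state. The flows of the system commute with $SE(2)$ and preserve the orbit. So tangency at one point implies tangency at all points, and $\mathfrak h$ is a Lie subalgebra. At a rest state $X$ over a spin point, \eqref{eq_spinpoint} shows that $\ys$ is tangent to the reduced orbit. Hence $\mathcal L(X)$ contains a vector with reduced part $\ys$. Applying $\tilde\LL$, which preserves $\mathcal L(X)$, shows that $\mathfrak h$ contains the rotation about the vertical line through the GC of $X$.

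If $F_3$ is not constant on $\Theta$, the flows of the $Z_i$ and Proposition~\ref{prop_many} provide two such states in the orbit with different values of $z$. Rotations about two different points generate $\mathfrak{se}(2)$. If $F_3$ is constant, then $\mathfrak h=\mathfrak{se}(2)$ by Lemma~\ref{lem_straight}. The $Z_i$ and the generators together span the tangent spaces of $\Rest$, which proves the proposition.
\end{proof}

\subsection{Local Controllability at a Spin Point}

\begin{proposition}\label{prop_local}
Let $X_*\in\Rest$ lie over a spin point, let $\mathcal U$ be a neighborhood of $X_*$, and let $\delta>0$. Every state on the local orbit that is sufficiently close to $X_*$ can be reached from $X_*$, and steered to $X_*$, by trajectories in $\mathcal U$ with $|u|<\delta$.
\end{proposition}

\begin{proof}
\emph{Step 1: reaching a ball of polynomial radius.} By Sontag's theorem there is a small control $u^0$ along whose trajectory from $X_*$ the linearization on the orbit is controllable. Extend $u^0$ to a loop; this preserves the property. Choose controls $u^1,\dots,u^r$, where $r$ is the dimension of the orbit, so that the endpoint map of $\eps u^0+\sum_j\lambda_ju^j$ has nonzero Jacobian determinant in $\lambda$ at $\eps=1$, $\lambda=0$.

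At $\lambda=0$ this determinant is analytic in $\eps\in[0,1]$. So for some integer $j_0\ge1$ its absolute value is at least $\eps^{j_0}$ for small $\eps$. The second derivatives of the endpoint map are bounded. By the inverse function theorem, parameters $\lambda=O(\eps^{j_0})$ reach a ball in the orbit of radius $\eps^{2j_0+1}$ about the endpoint of $\eps u^0$.

\emph{Step 2: returning to any prescribed order.} Let $\alpha=1/\ell$, with $\ell$ as in \eqref{eq_spinpoint}. For every $a\ge1$, the loop $\eps u^0$ can be continued to a loop of size $O(\eps^\alpha)$ and moderate duration with $\Phi(0)=O(\eps^a)$. This is clear for $a=1$. Assume it for some $a$.

Repeat the whole loop after a pause, chosen so that the time shift $t_1$ between the two copies is an odd multiple of $\pi/\varpi_1$. Then repeat the resulting loop, with a shift $t_2$ that is an odd multiple of $\pi/\varpi_2$. By \eqref{eq_concat}, the new endpoint is
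\[
(1+e^{t_2\LL})(1+e^{t_1\LL})\Phi(0)+O(\eps^{a+\alpha/2})=\varrho\,\ys+O(\eps^{a+\alpha/2}),\qquad\varrho=O(\eps^a).
\]
If $|\varrho|>\eps^{a+\alpha/2}$, append a loop from \eqref{eq_spinpoint} with parameter $|\varrho|^{1/\ell}$ and sign opposite to that of $\varrho$. It has size $O(\eps^\alpha)$ and moderate duration. In either case the endpoint is now $O(\eps^{a+\alpha/2})$. Each repetition gains $\alpha/2$, so any $a$ is attained in finitely many steps.

\emph{Step 3: returning exactly.} Take $a=2j_0+2$. Solve the reduced equations backward along the continuation constructed in Step 2, starting from the final value $y=0$. By Lemma~\ref{lem_gronwall}, this solution stays on the reduced local orbit and arrives within $O(\eps^a)$ of the reduced endpoint of $\eps u^0$. The orbit is $SE(2)$-invariant, so this reduced state is the projection of an interior point of the ball from Step 1.

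The continuation therefore maps that ball onto a set containing a neighborhood, in the orbit, of some rest state $X'$. Append the time reversal of the trajectory from $X_*$ to $X'$. It maps a neighborhood of $X'$ onto a neighborhood of $X_*$. For small $\eps$, all these trajectories lie in $\mathcal U$ and have $|u|<\delta$. Finally, negating velocities fixes $X_*$ and changes each $f_i$ only by a sign, so it preserves the local orbit near $X_*$. Time reversal then gives the steering to $X_*$.
\end{proof}

\subsection{Proofs of the Main Results}

\paragraph{Slow transfer of the masses.}
Let $\theta^0$ and $\theta^1$ be nearby points of $\Theta$, at distance $\rho$. Starting from rest, move along the segment between them with a fixed smooth profile in time $1/\eps$, with $v=0$ at both ends. Then $v=O(\rho\eps)$ and $u=O(\rho\eps^2)$.

Since $\partial_vf(0,\theta,0)$ has no $R$-component, it equals $-\LL\mathsf K(\theta)$ for an analytic matrix $\mathsf K$. The variable $\tilde y=y-\mathsf Kv$ satisfies
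\[
\dot{\tilde y}=f(\tilde y,\theta,0)+O(|v||\tilde y|+|v|^2+|u|).
\]
For $E=\mathcal E(\tilde y,\theta)$, with $\mathcal E$ from \eqref{eq_energy}, this gives $\dot E=O(\eps E+\rho\eps^2\sqrt E)$. Hence $y=O(\rho\eps)$ throughout the transfer, and the ball's position and orientation change by $O(\rho)$.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
(c) implies (b) because $\Rest$ is path connected.

To see that (b) implies (a), start an exceptional design from a state in $\Rest$. In a disk design the distinguished plane is vertical. By reflection symmetry and uniqueness of solutions, its normal stays fixed in space, so the heading cannot be changed. In an axial design, $\Om=0$ solves \eqref{eq_motion} for every control, so the ball never moves.

Now assume (a). Let $X_0\in\Rest$, let $\mathcal U$ be a neighborhood of $X_0$, and let $\delta>0$. It will be shown that any two rest states sufficiently close to $X_0$ can be joined within $\mathcal U$ with $|u|<\delta$.

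By Proposition~\ref{prop_many}, choose a spin point $\theta_*$ close to the mass position of $X_0$. From either rest state, a slow transfer reaches a state near $X_0$ with $\theta=\theta_*$, $v=0$, and $y$ arbitrarily small. By Proposition~\ref{prop_orbit}, this state and all nearby rest states lie on the local orbit of $X_0$. By symmetry, Proposition~\ref{prop_local} holds uniformly at all rest states over $\theta_*$. So the ball can be brought exactly to rest over $\theta_*$, still near $X_0$. The two rest states obtained in this way are joined by a short path of rest states over $\theta_*$. Finitely many applications of Proposition~\ref{prop_local} along that path steer the first to the second. Reversing the maneuver that produced the second completes the connection.

To obtain (c), cover the path $\mathcal X$ by such neighborhoods, with $\mathcal U$ of diameter less than $\delta$. Subdivide $[0,1]$ so that each piece of the path lies in one of them. Concatenate the connections between consecutive subdivision points, and let $\tau$ be piecewise linear.
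\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_opt}]
By \eqref{eq_motion}, the contact force is affine in $u$ with coefficients continuous in $X$. It equals $ge_3$ on $\Rest$ when $u=0$. Hence the maneuver in Theorem~\ref{thm_main}(c) satisfies \eqref{eq_hard} for small $\delta$. Waiting at rest extends it to any longer duration.

Under \eqref{eq_hard}, the function $E=\frac12\Pi\cdot\Ac^{-1}\Pi+g(1+H)$ satisfies $\dot E\le C(1+E)$. Indeed, it is conserved when $v=0$, and by \eqref{eq_Pi} and \eqref{eq_mom} the terms of $\dot E$ containing $v$ are at most quadratic in $\Pi$. So the states are uniformly bounded on bounded time intervals.

A minimizing sequence therefore has a subsequence whose states converge uniformly and whose controls converge weakly-$*$ in $L^\infty$. The dynamics and the contact force are affine in $u$, and the constraints on $u$ and on the force are closed and convex. So the limit is an admissible maneuver. Convexity of $L$ in $u$ makes the cost lower semicontinuous. If $L$ has a positive lower bound, the durations in a minimizing sequence are bounded, and the same argument applies with $T$ free.
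\end{proof}

\section{Summary and Future Work}\label{sec_summary}

For analytic rails and ideal rolling on a horizontal plane, the disk design and the axial design are the only obstructions to steering within a connected family of stable rest states. Additional masses, stronger motors, and more friction are not needed for feasibility once these two designs are avoided.

The construction gives no useful bound on the duration of a maneuver. It would be interesting to know how the minimum time grows as friction decreases, and whether the order $\ell$ at which spin is generated governs this growth. Initial states far from rest, rest states with the center of mass at or above the GC, dissipation, and uneven terrain are not treated here.

\appendix

\section{Calculations for Degenerate Rails}\label{app_geom}

This appendix uses the notation of Subsection~\ref{ssec_one} and the frame \eqref{eq_frame}. All hypotheses are identities on an interval, and $\Ac$ and $b$ are as in \eqref{eq_Ab}. Dot products of complex vectors are bilinear.

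\begin{lemma}\label{lem_geom}
Suppose that $\beta_1=0$.
\begin{enumerate}
\item[(i)] If $k=\beta_3=0$ and $\beta_2$ is identically $2$ or $-1$, then either the design is a disk design, or $\beta_2=-1$ and $h'=0$.
\item[(ii)] Let $\beta_3=B_{12}=B_{23}=0$. If $k=0$, the design is a disk design. If $k\ne0$, then $\zeta_0=0$ and $\II$ is scalar.
\item[(iii)] If $B_{12}=0$, $B_{11}=B_{22}$, and $1+\beta_2=\eta$, then $\beta_3=B_{23}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $F_2$ and $\xi_2$ are constant. The relation $b=\beta_2\Ac F_2$ gives
\[
\beta_2\JJ_{12}=-\xi_2h',\qquad\beta_2\JJ_{23}=-\xi_2h .
\]
If $\xi_2=0$, the design is a disk design with normal $F_2$. Suppose that $\xi_2\ne0$. By \eqref{eq_J} and \eqref{eq_frame},
\[
(\JJ_{23})'=\xi_2h'-\JJ_{12},\qquad(\JJ_{12})'=-\xi_2h+\JJ_{23}.
\]
The first equation gives $(\beta_2+2)h'=0$, so $h'=\JJ_{12}=0$. The second then gives $\beta_2=-1$.

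(ii) The vector $F_2$ is an eigenvector of $\Ac$, and $b\parallel F_2$. Hence $\xi_2=0$, $\zeta_0\cdot F_2=0$, and $F_2$ is an eigenvector of $\II$. If $k=0$, this is a disk design. If $k\ne0$, then $F_2,F_2',F_2''$ span $\mathbb R^3$. These vectors are orthogonal to $\zeta_0$ and lie in one eigenspace of $\II$, which proves the claim.

(iii) Put $\mathsf n=F_1+iF_2$ and $\xi_+=\xi_1+i\xi_2$. Then
\[
B\mathsf n=B_{11}\tilde{\mathsf n},\qquad\tilde{\mathsf n}=\mathsf n-\psi F_3,\qquad\psi=-(B_{13}+iB_{23})/B_{11}.
\]
Let $K_0=B_{11}^{-1}-d^2$. By \eqref{eq_Ab}, the hypothesis $\mathsf n\cdot\beta=i(\eta-1)$ reads
\begin{equation}\label{eq_hess}
K_0+h\xi_3=-h'\xi_++ih\psi\xi_2 .
\end{equation}
Differentiate the identity $\mathsf n\cdot B\mathsf n=0$, using $\mathsf n'=F_3-ik\mathsf n$ and $B'=-B\Ac'B$. This gives $\frac12\tilde{\mathsf n}\cdot\JJ'\tilde{\mathsf n}+K_0\psi=0$. By \eqref{eq_J} and then \eqref{eq_hess},
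\[
0=h\xi_1\psi^2-h\xi_++\psi(K_0+h\xi_3-h'\xi_+)=\xi_+\,(h\psi^2-2h'\psi-h).
\]
Suppose that $\xi_+$ vanishes identically. Then the constant vector $\zeta_0$ is parallel to the varying direction $F_3$, so $\zeta_0=0$ and $\xi_3=-\kappa h$. Thus $\Ac=\II+(d^2+\kappa h^2)\operatorname{diag}(1,1,0)$, and taking Schur complements gives $K_0>\kappa h^2$. This contradicts \eqref{eq_hess}.

Therefore $h\psi-h'=\pm\sqrt{h^2+h'^2}$. So $\psi$ is real and $B_{23}=0$. The imaginary part of \eqref{eq_hess} gives $\xi_2=0$. Hence $b\parallel F_2$ and $\beta_3=0$.
\end{proof}

The next lemma excludes a rail that would never excite any rocking. It depends on the moving mass being above the floor.

\begin{lemma}\label{lem_silent}
The identities $\beta_1=0$, $\beta_2=-1$, and $h'=0$ cannot hold together on an interval.
\end{lemma}

\begin{proof}
Suppose that they do. Put $\Ga=F_3$ and $\Om=-\beta=F_2+oF_3$. Then $\Ac\Om+b=0$ and $c'=-\Om\times c$. Introduce the constants $\II_1=\II-\kappa\widehat\zeta_0^{\,2}$ and $a=\kappa h\zeta_0$. By \eqref{eq_J}, the equation $\Ac\Om+b=0$ becomes $\II_1\Om+\Ga\times(\Om\times(a+d\,\Ga))=0$. Equivalently,
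\begin{equation}\label{eq_silent}
(\II_1+\lambda)\Om=o\,(a+d\,\Ga),\qquad\lambda=d+a\cdot\Ga .
\end{equation}
If $a=0$, the scalar product with $\Om$ gives $\Om\cdot\II_1\Om=-d$, which is impossible. So $a\ne0$.

\emph{Suppose that $\lambda$ is constant.} By \eqref{eq_frame}, $a_1=0$, the components $a_2$ and $a_3$ are constant, and $a_3+ka_2=0$. In particular $a_2\ne0$. Equation \eqref{eq_silent} says that
\[
\II_1\Om=\tau F_2,\qquad\tau=oa_2-a_3-d=\Om\cdot\II_1\Om>0 .
\]
The derivative of $1/\tau=F_2\cdot\II_1^{-1}F_2$ is $-2k\Om_1/\tau=0$. So $\tau$ and $o$ are constant. Differentiating $\II_1\Om=\tau F_2$ gives $(k+o)\iota=\tau k$, where $\iota=F_1\cdot\II_1F_1>\kappa|\zeta_0|^2$.

Put $Z=-\zeta_0\cdot F_3$ and $\chi=|\Om\times\zeta_0|=(\tau+d)/(\kappa h)$. Multiplying the last relation by $a_2$ gives $\chi\iota=\tau Z$, so $Z>0$. From $\kappa\chi^2<\tau<\kappa h\chi$ it follows that $\chi<h<1$. From $\kappa Z^2\chi<\chi\iota=(\kappa h\chi-d)Z$ it follows that
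\[
d<\kappa(h-Z)\chi=-\xi_3\chi .
\]
But the height $d+\xi_3$ of the moving mass is positive. Hence $d<d\chi<d$, a contradiction.

\emph{Suppose that $\lambda$ is not constant.} On a subinterval $\II_1+\lambda$ is invertible, so $o\ne0$. Put $U=\Om/o=(\II_1+\lambda)^{-1}(a+d\,\Ga)$. Then $\Ga'\cdot U=0$ and
\begin{equation}\label{eq_curve}
\Ga\cdot(\II_1+\lambda)^{-1}(a+d\,\Ga)=1 .
\end{equation}
At $\Ga=a/|a|$ the left side is less than $1$. So \eqref{eq_curve} defines a proper algebraic subset of the sphere, and $\Ga$ and $U$ are algebraic functions of $\lambda$. With $\phi=a\cdot U$, the following identities hold:
\[
\begin{aligned}
\lambda\phi+a\cdot\II_1U&=\lambda d+\text{const},\qquad&\partial_\lambda\phi&=-U\cdot U,\\
U\cdot(\II_1+\lambda)U&=\phi+d,&U\cdot(\II_1+\lambda)^2U&=2\lambda d+\text{const}.
\end{aligned}
\]
The formula for $\partial_\lambda\phi$ is obtained by differentiating $(\II_1+\lambda)U=a+d\,\Ga$ and taking the scalar product with $U$. The other three are scalar products of the same equation with $a$, with $U$, and with itself.

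These identities persist for a complex Puiseux expansion at $\lambda=\infty$. Along it, $\rho=1+\|U\|$ grows like a power of $|\lambda|$. The four identities give, in turn,
\[
\phi=d+O(\rho/\lambda),\quad U\cdot U=O(\rho/\lambda^2),\quad U\cdot\II_1U=2d+O(\rho/\lambda),\quad U\cdot\II_1^2U=-2\lambda d+O(\rho).
\]
The last estimate forces $\rho$ to grow at least like $|\lambda|^{1/2}$. The leading coefficient $U_\infty\ne0$ of $U$ therefore satisfies
\[
a\cdot U_\infty=U_\infty\cdot U_\infty=U_\infty\cdot\II_1U_\infty=0 .
\]
So the real and imaginary parts of $U_\infty$ span $a^\perp$, and the quadratic form of $\II_1$ is scalar on that plane. Thus $\II_1=\iota_0\,\mathrm{Id}+a\tilde a^{\mathsf T}+\tilde aa^{\mathsf T}$ for a real number $\iota_0$ and a real vector $\tilde a$.

If $\rho$ grows faster than $|\lambda|^{1/2}$, then $0=U_\infty\cdot\II_1^2U_\infty=|a|^2(\tilde a\cdot U_\infty)^2$. If $\rho$ grows like $|\lambda|^{1/2}$, then $\phi\to d$, while $U\cdot\II_1U=\iota_0\,U\cdot U+2\phi\,\tilde a\cdot U$ stays bounded. In both cases $\tilde a\cdot U_\infty=0$, so $\tilde a\parallel a$. Then $\II_1$ is symmetric about the axis $a$, and \eqref{eq_curve} is a nontrivial rational equation in $\lambda$ alone. Hence $\lambda$ is constant, a contradiction.
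\end{proof}

\section{Calculations for Parallel Straight Rails}\label{app_straight}

When $F_3$ is constant, slow motions of the masses do not roll the ball. Translation is instead produced by moving a mass in step with a slow spin.

\begin{lemma}\label{lem_straight}
If the design is nonexceptional and $F_3$ is constant on $\Theta$, then the algebra $\mathfrak h$ in the proof of Proposition~\ref{prop_orbit} is $\mathfrak{se}(2)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop_many} it suffices to treat one nonexceptional rail, as in Case 5. The function $K_{12}$ is not identically zero, since otherwise $\jmath=\JJ_{12}=0$. Choose a rest state over a spin point with $K_{12}\ne0$ and $\JJ_{13}\ne0$, and with $z=0$. In \eqref{eq_straight} the two rocking frequencies are then distinct, and both modes are excited. So the reduced linearization is controllable on $\{R=0\}$. The vector $\ys$ is also tangent to the reduced orbit, so this orbit is open.

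The algebra $\mathfrak h$ contains the rotation about $z=0$. If it contains anything else, it is $\mathfrak{se}(2)$. Suppose that it does not. Then on the local orbit $\Lambda^{-1}z$ is an analytic function $\mathsf Z$ of the reduced state. By symmetry, $z-\Lambda\mathsf Z$ is constant along every solution whose reduced state stays near the chosen one. A linearized solution violating this will now be constructed.

For small $\nu>0$ there is a steady rotation with $\Om=\nu\Ga$, determined by $\nu^2\,\Ga\times\Ac\Ga=g\,\Ga\times c$. Here $\Ga=F_3+O(\nu^2)$, and $\Ga\ne F_3$ because $\JJ_{13}\ne0$. Thus the horizontal part $\mathsf n_\perp$ of $\mathsf n=\Lambda F_3$ is nonzero and rotates with frequency $\nu$.

Linearize about this rotation with the input $\delta h=\cos\nu t$. By \eqref{eq_p}, the quantity $\delta p+\Ga\cdot(Y\times\delta\Ga)$ is conserved. On its zero level the eigenvalues are close to $\pm i\varpi_1$ and $\pm i\varpi_2$, so there is a harmonic reduced response of frequency $\nu$. The corresponding $\delta\Lambda$ is periodic, because $\Ga\cdot\delta\Om$ has mean zero. Hence $\delta z=\delta(\Lambda\mathsf Z)+\text{const}$ is periodic.

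At $\nu=0$ a constant $\delta h$ causes no tilt, so $\delta\Ga=o(1)$ as $\nu\to0$, and $\delta p=o(\nu)$. Also $\partial_h(\Ga\cdot\Ac\Ga)$ and $\Ga\cdot b$ are $o(1)$, since both vanish at $\Ga=F_3$. Linearizing
\[
p=\omega_3\,\Ga\cdot\Ac\Ga+\Ga\cdot\Ac(\dot\Ga\times\Ga)+(\Ga\cdot b)\,v
\]
therefore gives $\delta\omega_3=o(\nu)$.

In the spatial frame, \eqref{eq_mom} and $\dot{\mathsf n}=\omega\times\mathsf n$ give
\[
\frac d{dt}(\Lambda\Pi)_\perp=e_3\times(-gh\,\mathsf n_\perp+\dot H\dot z),\qquad\dot{\mathsf n}_\perp=\mathsf n_3\,\dot z+\omega_3\,e_3\times\mathsf n_\perp .
\]
Both $\dot H$ and $\dot z$ vanish on the steady rotation. Linearizing and averaging the first equation gives $\langle\delta(h\,\mathsf n_\perp)\rangle=0$. The second equation then gives
\[
\mathsf n_3\,\langle\delta\dot z\rangle=e_3\times\Bigl\langle\Bigl(\frac\nu h\cos\nu t-\delta\omega_3\Bigr)\mathsf n_\perp\Bigr\rangle .
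\]
The right side is nonzero for small $\nu$. This contradicts the periodicity of $\delta z$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Diouf} A. Diouf, B. Belzile, M. Saad, and D. St-Onge, Spherical rolling robots -- design, modeling, and control: a systematic literature review, \emph{Robot. Auton. Syst.} 175 (2024), 104657.

\bibitem{WR} J. Wang and M. Rubenstein, Rollbot: a spherical robot driven by a single actuator, arXiv:2404.05120.

\bibitem{WYKR} J. Wang, C. Yu, S. Kriegman, and M. Rubenstein, Rollbot 2: agile locomotion by a single-actuator spherical robot, arXiv:2610.24129.

\bibitem{PR} V. Putkaradze and S. Rogers, On the optimal control of a rolling ball robot actuated by internal point masses, arXiv:1708.03829.

\bibitem{BM} K. Beauchard and F. Marbach, A unified approach of obstructions to small-time local controllability for scalar-input systems, arXiv:2205.14114.

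\bibitem{PRdyn} V. Putkaradze and S. Rogers, On the dynamics of a rolling ball actuated by internal point masses, \emph{Meccanica} 53 (2018), 3839--3868.

\bibitem{PRnormal} V. Putkaradze and S. Rogers, On the normal force and static friction acting on a rolling ball actuated by internal point masses, arXiv:1810.04010.

\bibitem{PRnum} V. Putkaradze and S. Rogers, Numerical simulations of a rolling ball robot actuated by internal point masses, arXiv:1904.13027.

\bibitem{SSB} J. Shen, D. A. Schneider, and A. M. Bloch, Controllability and motion planning of a multibody Chaplygin's sphere and Chaplygin's top, \emph{Int. J. Robust Nonlinear Control} 18 (2008), 905--945.

\bibitem{BKM} A. V. Borisov, A. A. Kilin, and I. S. Mamaev, How to control Chaplygin's sphere using rotors, \emph{Regul. Chaotic Dyn.} 17 (2012), 258--272.

\bibitem{GB} S. Gajbhiye and R. N. Banavar, Geometric modeling and local controllability of a spherical mobile robot actuated by an internal pendulum, \emph{Int. J. Robust Nonlinear Control} 26 (2016), 2436--2454.

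\bibitem{Ohsawa} T. Ohsawa, Geometric kinematic control of a spherical rolling robot, arXiv:1808.10106.

\bibitem{OZ} J. M. Osborne and D. V. Zenkov, Steering the Chaplygin sleigh by a moving mass, \emph{Proc. 44th IEEE Conference on Decision and Control}, 2005.

\bibitem{BBM} I. A. Bizyaev, A. V. Borisov, and I. S. Mamaev, The Chaplygin sleigh with parametric excitation: chaotic dynamics and nonholonomic acceleration, \emph{Regul. Chaotic Dyn.} 22 (2017), 955--975.

\bibitem{CC} J.-M. Coron and E. Cr\'epeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths, \emph{J. Eur. Math. Soc.} 6 (2004), 367--398.

\bibitem{Cerpa} E. Cerpa, Exact controllability of a nonlinear Korteweg--de Vries equation on a critical spatial domain, \emph{SIAM J. Control Optim.} 46 (2007), 877--899.

\bibitem{SS} N. C. Singer and W. P. Seering, Preshaping command inputs to reduce system vibration, \emph{J. Dyn. Syst. Meas. Control} 112 (1990), 76--82.

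\bibitem{Marbach} F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272.

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{Nagano} T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, \emph{J. Math. Soc. Japan} 18 (1966), 398--404.

\bibitem{Sontag} E. D. Sontag, Universal nonsingular controls, \emph{Systems Control Lett.} 19 (1992), 221--224.

\end{thebibliography}

\end{document}
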